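\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the Harmonic Dimension of a sum of two spaces and related Harmonic Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev has extended Kolmogorov's widths to a hierarchy of
infinite-dimensional spaces, in which the solutions of an elliptic equation of
order $2M$ form a space of Harmonic Dimension $M$. He has asked for the
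Harmonic Dimension of a sum of two such spaces. We study this problem for
operators with real smooth coefficients in $n\geq2$ variables. In the whole
domain the sum need not lie in any space of the hierarchy. Near the points of a
dense open set it always does, and we estimate the Harmonic Dimension
$h_n(M,N)$ which is needed there in the worst case. We prove that
$h_2(M,N)=M+N+2MN$, that $h_3(M,N)$ has order $M^2N^2$, and that for every
fixed $n$ the exact order of $h_n(M,M)$ is $M^{2^{n-1}}$. For two second order
equations we obtain $\log_2\log_2h_n(1,1)=n+O(\log n)$. The lower bounds come
from operators with analytic coefficients. They yield pairs of ellipsoids whose
sum has infinite Harmonic Widths at all Harmonic Dimensions below these bounds.
\end{abstract}

\section{Introduction}

The widths introduced by Kolmogorov in \cite{kolmogorov} satisfy
\begin{equation}
d_{M+N}(K+K')\leq d_M(K)+d_N(K'), \label{additive}
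\end{equation}
because spaces of dimensions $M$ and $N$ span a space of dimension at most
$M+N$. In several variables there are natural sets all of whose Kolmogorov
widths are infinite. Such is the cylindrical ellipsoid
\begin{equation}
K_P^{\ast}:=\Big\{u\in H^{2M}(D):\int_D|Pu|^2\,dx\leq1\Big\} \label{ellipsoid}
\end{equation}
of an elliptic operator $P$ of order $2M$ in a domain $D\subset\R^n$, $n\geq2$.
For these sets Kounchev \cite{kounchev} (see also
\cite{kounchev0,kounchev2}) has replaced the $M$-dimensional spaces by spaces
of \emph{Harmonic Dimension} $M$, whose model is
\begin{equation}
X(P):=\{u\in H^{2M}(D):Pu=0\ \text{in }D\}. \label{XP}
\end{equation}
His main theorem concerns the resulting \emph{Harmonic Widths} of one
ellipsoid with constant coefficients. They are infinite below Harmonic
Dimension $M$, and at Harmonic Dimension $M$ they are given by eigenvalues,
just as in Kolmogorov's theorem.

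How far does this analogy with the usual dimension extend? The first open
problem of \cite{kounchev} asks, among other things, whether the sum $X_M+X_N$
of two spaces of the hierarchy has a Harmonic Dimension, and what it is. For
ordinary differential equations, away from singular points, $M+N$ is enough.
For constant coefficients it is enough in every dimension, since $PQ=QP$
annihilates $X(P)+X(Q)$. We show that for variable coefficients the answer is
very different.

Let $h_n(M,N)$ be the least Harmonic Dimension which always suffices to contain
$X_M+X_N$ locally, near the points of a dense open set (Definition
\ref{Dh}). Some such localization is unavoidable (Proposition \ref{Pglobal}).
The \textbf{main result}, Theorem \ref{Tmain}, says that for $1\leq M\leq N$
\begin{gather*}
h_2(M,N)=M+N+2MN,\qquad 4M^2N^2\leq h_3(M,N)\leq64M^2N^2,\\
(2^{-n}M)^{2^{n-1}}\leq h_n(M,N)\leq(4MN+2M+2N)^{2^{n-2}},\\
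\log_2\log_2h_n(1,1)=n+O(\log n).
\end{gather*}
Thus the exact order of $h_n(M,M)$ is $M^{2^{n-1}}$. Even two \emph{second
order} equations may require an elliptic equation of doubly exponential order
for the sums of their solutions. Accordingly, (\ref{additive}) has no analog
for Harmonic Widths (Theorem \ref{Twidths}).

The problem is one about common left multiples $R=AP=BQ$. For ordinary
differential operators these are well understood, cf. \cite{bcls,gaillard}. For
partial differential operators a least common multiple need not exist, cf.
\cite{ganzha}, but a classical count of unknowns gives a non-zero common
multiple of order \emph{linear} in $n$ and in the orders of $P$ and $Q$; see
\cite{grigoriev} (Corollary 1.2) and Remark \ref{Rore} below. Hence the growth
of $h_n$ is due entirely to the requirement that $R$ be \emph{elliptic}. We
know of no earlier bounds for the order of an elliptic common multiple of
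operators with variable coefficients.

Our methods have the following sources. Doubly exponential upper bounds for
systems of linear differential operators were proved by Grigoriev
\cite{grigoriev} and by Aschenbrenner and Leykin \cite{al}. The comparison of
two complementary Hilbert polynomials, which we use for the upper bound, goes
back to Dub\'e \cite{dube}; see also \cite{mr}. Its first step is close to the
B\'ezout inequality in codimension two from \cite{klmp}. The lower bounds use
counter programs whose running time is squared at each level. This idea is due
to Lipton \cite{lipton}, and to Mayr and Meyer \cite{mm} for polynomial ideals.
Counters with tests of the form $w\neq c$ are studied, for instance, in
\cite{almagor}. What we add is a way to encode such programs in two scalar
elliptic operators, with so little waste of variables that the exponents of the
two bounds agree.

\subsection{The size of a sum -- an explanation via an example}

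Consider in the $(x,t)$-plane the elliptic operators
\[
P=\Delta+e^{x}(\partial_x-3),\qquad Q=P+(\partial_x-1)(\partial_x-2).
\]
The function $U=u_1(t)e^{x}+u_2(t)e^{2x}+u_3(t)e^{3x}$ solves $PU=0$ if
\[
u_1''+u_1=0,\qquad u_2''+4u_2=2u_1,\qquad u_3''+9u_3=u_2 .
\]
Then $QU=2u_3(t)e^{3x}$, and $u_3$ runs through the span of $\cos kt$,
$\sin kt$, $k=1,2,3$. Suppose that $R=AP=BQ$ is elliptic. Then $B$ is elliptic
and annihilates all these functions $QU$. On a line $x=\mathrm{const}$ this is
a regular ordinary differential equation with six independent solutions. So $B$
has order at least $6$, and the sum needs Harmonic Dimension at least $4$
instead of $2$.

Here $P$ moves the exponent along the path $1\to2\to3$, and $Q$ observes only
the end of the path. Every point of the path raises the order of $B$ by the
order of $P$. With $n-1$ variables $x$ the exponents are vectors, which we
treat as the counters of a program, and the path can be made very long.

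\subsection{Plan of the paper}

Sections \ref{Shierarchy} and \ref{Stools} recall the hierarchy and the two
classical theorems on which we rely. Section \ref{Supper} contains the upper
bound. In section \ref{Ssystems} we turn the above example into a general lower
bound, and in section \ref{Stimers} we construct the programs to which it is
applied. The main theorem is proved in section \ref{Smain}, and its consequence
for widths in section \ref{Swidths}. A numerical lemma is deferred to the
Appendix.

\section{Kounchev's hierarchy -- a reminder\label{Shierarchy}}

Throughout, $n\geq2$ and all operators have real $C^\infty$ coefficients. An
operator is \emph{elliptic} if its principal symbol does not vanish for real
$\xi\neq0$.

A \emph{First Kind} space of Harmonic Dimension $M$ in a bounded domain $D$
consists of piecewise solutions of an elliptic equation of order $2M$, matched
along finitely many piecewise smooth interfaces (\cite{kounchev}, section 5).
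We need only two properties of this notion.

\begin{enumerate}
\item[(F1)] For a First Kind space $X_M$ there are an open set $D'\subset D$,
with $D\setminus D'$ of measure zero, and an elliptic operator $P$ of order
$2M$ in $D'$, such that $Pu=0$ in $D'$ for all $u\in X_M$.

\item[(F2)] If $P$ is elliptic of order $2M$ near $\overline D$, then the space
$X(P)$ in (\ref{XP}) is of First Kind and has Harmonic Dimension $M$.
\end{enumerate}

For a symmetric set $K\subset L_2(D)$ the Harmonic Widths are
\[
\hd_{\mu,\nu}(K):=\inf_{X_\mu,F_\nu}\dist(X_\mu+F_\nu,K),\qquad
\dist(X,K):=\sup_{f\in K}\inf_{u\in X}\|f-u\|_{L_2(D)},
\]
where $X_\mu$ is of First Kind with Harmonic Dimension $\mu$, and
$\dim F_\nu=\nu$.

\begin{definition}
\label{Dh}We denote by $h_n(M,N)$ the least integer $\mu$ with the following
property. Let $X_M$ and $X_N$ be any First Kind spaces of Harmonic Dimensions
$M$ and $N$ in a bounded domain $D\subset\R^n$. Then every non-empty open subset
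of $D$ contains a ball $G$ such that the restriction of $X_M+X_N$ to $G$ lies in
a First Kind space of Harmonic Dimension $\mu$ in $G$.
\end{definition}

By symmetry we always assume $1\leq M\leq N$.

\section{A reminder on elliptic equations and Hilbert polynomials\label{Stools}}

The first result is a case of the approximation theorem of Lax and Malgrange
(\cite{lax,malgrange}; see also \cite{narasimhan}, section 3.10).

\begin{proposition}
\label{Prunge}Let $P$ be elliptic with analytic coefficients in a ball
$\mathcal O$, and let $G$ be a ball with $\overline G\subset\mathcal O$. Every
solution of $Pu=0$ in $G$ is a limit in $C^\infty(G)$ of solutions in
$\mathcal O$.
\end{proposition}

The second is the theorem of Gotzmann (\cite{gotzmann}; see also \cite{bh},
Theorem 4.3.2). Let $\phi_a(d)$ denote the polynomial $\binom{d+a}{a}$.

\begin{proposition}
\label{Pgotzmann}Let $I$ be a homogeneous ideal of $\K[\xi_0,\dots,\xi_n]$,
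where $\K$ is a field. The Hilbert polynomial of the quotient has a unique
representation
\begin{equation}
\chi(d)=\sum_{i=1}^{s}\phi_{a_i}(d-i+1),\qquad a_1\geq\dots\geq a_s\geq0,
\label{gotzmann}
\end{equation}
with $s=0$ if $\chi=0$. The saturation of $I$ is $s$-regular, hence generated in
degrees at most $s$.
\end{proposition}

We will combine it with the following estimate, proved in the Appendix.

\begin{lemma}
\label{Lnumerical}Let $2\leq m\leq r$. Let $\chi$ and $\chi'$ be polynomials of
the form (\ref{gotzmann}), with $s$ and $s'$ terms, such that
\begin{equation}
\chi(d-r)+\chi'(d)=\binom{d+n}{n}-\binom{d+n-m}{n}. \label{complementary}
\end{equation}
Then $r+s+s'\leq(mr+m+r)^{2^{n-2}}$.
\end{lemma}

\section{Elliptic common multiples and the upper bound\label{Supper}}

We put
\begin{equation}
\overline h:=
\begin{cases}
M+N+2MN & \text{for }n=2,\\
(4MN+2M+2N)^{2^{n-2}} & \text{for }n\geq3.
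\end{cases}
\label{hbar}
\end{equation}

\begin{theorem}
\label{Tupper}Let $P$ and $Q$ be elliptic operators of orders $2M$ and $2N$ in
an open subset of $\R^n$. Near every point of a dense open subset there is an
elliptic operator $R$ of order $2\overline h$ of the form $R=AP=BQ$.
\end{theorem}

\begin{proof}
Put $m=2M$ and $r=2N$. It suffices to find, near each point of a dense set, an
elliptic common multiple of order at most $2\overline h$. The order may then be
raised by multiplying on the left by a power of $\Delta$.

\textbf{(1)} The coefficients of $P$, $Q$ and their derivatives generate a
countable ring of functions over $\mathbb Q$. The boundary of the zero set of
each of its elements is closed and nowhere dense. By Baire's theorem, the points
$x^0$ which lie on none of these boundaries are dense. Fix such a point. An
element of the ring which vanishes at $x^0$ vanishes near $x^0$. Hence the germs
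at $x^0$ of the quotients $f/g$, with $f,g$ in the ring and $g(x^0)\neq0$, form
a field $\K$ which is closed under differentiation.

Let $\D$ be the ring of differential operators with coefficients in $\K$. Let
$\D_d$ be the left $\K$-space of operators of order at most $d$; it has
dimension $\binom{d+n}{n}$. Principal symbols belong to
$\mathcal S=\K[\xi_1,\dots,\xi_n]$. Consider the left ideal
\[
\mathcal I=\{B\in\D:BQ\in\D P\},
\]
and the homogeneous ideal $J\subset\mathcal S$ spanned by the principal symbols
of its elements. We have to find a form of low degree in $J$ which has no real
zeros $\xi\neq0$ at $x^0$.

\textbf{(2)} The ideal $J$ contains a power of the principal symbol $p$ of $P$.
This is the standard invariance of the characteristic variety, and we recall the
argument. Let $\mathcal M_d$ be the image of $\D_d$ in $\mathcal M=\D/\D P$.
The associated graded module is $\mathcal S/(p)$, and
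$P\mathcal M_d\subset\mathcal M_{d+m-1}$. Let $\overline Q\in\mathcal M_r$ be
the class of $Q$, and let $\mathcal N=\D\overline Q$. The symbols of the
elements of $\mathcal N$ span an ideal of $\mathcal S/(p)$. Choose finitely many
$B_i\overline Q$ whose symbols generate it, and let $\kappa\geq0$ bound the
orders of the $B_i$. Induction on $d$ gives
$\mathcal N\cap\mathcal M_d\subset\D_{d+\kappa}\overline Q$. For
$l=r+\kappa+1$ we obtain
\[
P^l\overline Q\in\mathcal N\cap\mathcal M_{r+l(m-1)}\subset\D_{lm-1}\overline Q .
\]
So $P^l$ differs from an element of $\mathcal I$ by terms of lower order, and
$p^l\in J$.

\textbf{(3)} Put $V_d=\D_{d-m}P+\D_{d-r}Q$, where $\D_j=0$ for $j<0$, and
\[
\chi(d)=\dim\D_d/(\mathcal I\cap\D_d),\qquad\chi'(d)=\dim\D_d/V_d .
\]
Since $\D P\cap\D_d=\D_{d-m}P$, the map $B\mapsto BQ$ identifies
$\D_{d-r}/(\mathcal I\cap\D_{d-r})$ with $V_d/\D_{d-m}P$. Hence
(\ref{complementary}) holds for large $d$.

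We have $\chi(d)=\sum_{i\leq d}\dim(\mathcal S/J)_i$, so $\chi$ is the Hilbert
function of the quotient $\mathcal S[\xi_0]/J\mathcal S[\xi_0]$. The function
$\chi'$ is also the Hilbert function of a quotient of $\mathcal S[\xi_0]$.
Indeed, let $E_d$ be the set of the leading exponents $\alpha$ of the non-zero
operators in $V_d$, for the degree-lexicographic order. Then $|E_d|=\dim V_d$.
Since $V_d\subset V_{d+1}$ and $\partial_iV_d\subset V_{d+1}$, the monomials
$\xi^\alpha\xi_0^{d-|\alpha|}$, $\alpha\in E_d$, $d\geq0$, span an ideal.

Thus for large $d$ both functions have the form (\ref{gotzmann}), say with $s$
and $s'$ terms. Lemma \ref{Lnumerical} gives
\begin{equation}
r+s\leq(mr+m+r)^{2^{n-2}}. \label{sbound}
\end{equation}
The ideal $J\mathcal S[\xi_0]$ is saturated, because it is preserved by
division by $\xi_0$. By Proposition \ref{Pgotzmann}, $J$ is generated by forms
$b_j$ of degrees $d_j\leq s$.

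\textbf{(4)} Let $n\geq3$. By step (2), the $b_j$ have no common real zero
$\xi\neq0$ at $x^0$. Hence
\[
\sum_j|\xi|^{2(s-d_j)}b_j^2\in J
\]
is the symbol of an operator $B\in\mathcal I$ of order $2s$ which is elliptic
near $x^0$. The operator $R=BQ\in\D P$ has order $2(s+N)$, and
$s+N\leq\overline h$ by (\ref{sbound}).

\textbf{(5)} Let $n=2$. Write $J=fJ'$, where $f$ is the greatest common divisor
of the elements of $J$, and put $e=\deg f$. Since there are two variables,
$c=\dim_\K\mathcal S/J'$ is finite. For large $d$,
\[
\chi(d)=\binom{d+2}{2}-\binom{d+2-e}{2}+c=\sum_{i=1}^{e}\phi_1(d-i+1)+c .
\]
So $e+c=s\leq m(r+1)$ by (\ref{sbound}). The ideal $J'$ contains all forms of
degree $c$ or more, since otherwise $\mathcal S/J'$ would be non-zero in each of
the degrees $0,\dots,c$. The form $f$ divides $p^l$, so it has no real zeros
$\xi\neq0$ at $x^0$, and $e$ is even. Hence $f\,|\xi|^{m(r+1)-e}$ belongs to
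$J$, and it is the symbol of an elliptic $B\in\mathcal I$. The operator $R=BQ$
has order $m(r+1)+r=2\overline h$.
\end{proof}

\begin{remark}
\label{Rore}If ellipticity is not required, order $d=n(m+r)$ is enough. The
codimensions of $\D_{d-m}P$ and $\D_{d-r}Q$ in $\D_d$ add up to at most
$(m+r)\binom{d+n-1}{n-1}$. This is less than
$\dim\D_d=\frac{d+n}{n}\binom{d+n-1}{n-1}$, so the two subspaces have a non-zero
common element.
\end{remark}

\section{From transition systems to elliptic operators\label{Ssystems}}

We now write the points of $\R^n$ as $(x,t)$ with $x\in\R^{n-1}$, and we denote
the unit ball of $\R^n$ by $\mathcal O$. The first lemma shows that an operator
which annihilates the solutions of $Pu=0$, even up to a finite-dimensional
space, is a multiple of $P$.

\begin{lemma}
\label{Ldivision}Let $P$ be elliptic of order $m$ with analytic coefficients in
$\mathcal O$, and let its coefficient at $\partial_t^m$ be $1$. Let $R$ be a
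differential operator in a ball $G\subset\mathcal O$. If $R$ maps the solutions
of $Pu=0$ in $\mathcal O$ onto a finite-dimensional space, then $R=AP$ in $G$
for some differential operator $A$.
\end{lemma}

\begin{proof}
Division with respect to $\partial_t$ gives
\[
R=AP+\sum_{j<m}R_j(x,t,\partial_x)\partial_t^j .
\]
Assume that some $R_j$ is not zero, and let $d$ be its order. Choose
$(x^0,t^0)\in G$ and $\xi\in\R^{n-1}$ at which its principal symbol does not
vanish. Put $\varphi_l(x)=(\xi\cdot(x-x^0))^{d+l}$ for $l\geq0$. By the
Cauchy--Kovalevskaya theorem there is a solution $u_l$ near $(x^0,t^0)$ with
\[
\partial_t^iu_l(x,t^0)=\delta_{ij}\varphi_l(x),\qquad0\leq i<m .
\]
On $t=t^0$ we have $Ru_l=R_j\varphi_l$, and this function vanishes at $x^0$ to
order exactly $l$. So for every $\nu$ the functions $Ru_0,\dots,Ru_\nu$ are
linearly independent in a small ball. Linear independence survives small
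perturbations. By Proposition \ref{Prunge}, $R$ therefore has rank greater than
$\nu$ on the solutions in $\mathcal O$, for every $\nu$. This is a
contradiction.
\end{proof}

\begin{definition}
\label{Dsystem}A \textbf{transition system} in $\R^{n-1}$ consists of a finite
set $\Omega$ of states, a target $a_\ast\in\Omega$, a real polynomial $z$, and a
finite list of moves $(v,g)$. Here $v\in\R^{n-1}$, and $g$ is a real polynomial,
called the guard. A move is allowed at $a$ if $g(a)\neq0$, and then it leads to
$a+v$. We require that allowed moves lead from $\Omega$ to $\Omega$, and that
$z$ vanish at every state except $a_\ast$, where $z(a_\ast)\neq0$.

A path is a sequence of allowed moves, possibly empty. We denote by $\Omega'$
the set of the states from which there is a path to $a_\ast$. The system is
\textbf{coherent} if one of the following holds:
\begin{enumerate}
\item[(a)] from every state of $\Omega'$ there is exactly one path to $a_\ast$;

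\item[(b)] all guards are non-negative on $\Omega$, and some vector $\omega$
satisfies $\omega\cdot v>0$ for all moves.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{Trealization}Let a coherent transition system have guards of degree at
most $2M$, and let $\deg z\leq2N$. Then there are elliptic operators $P$ and $Q$
of orders $2M$ and $2N$, with analytic coefficients near
$\overline{\mathcal O}$, which have the following property. Let $Y$ be the space
of the sums $u+u'$, where $Pu=0$ and $Qu'=0$ in $\mathcal O$. If $R$ is an
elliptic operator of order $2\mu$ in some ball $G\subset\mathcal O$, and
$\dim RY<\infty$, then
\[
\mu\geq N+M\,|\Omega'| .
\]
\end{theorem}

\begin{proof}
\textbf{(1)} We may translate $\Omega$ by any vector, translating the guards and
$z$ with it. After a generic translation the numbers $|a|$, $a\in\Omega$, are
distinct and non-zero. In case (b) we translate far in the direction $\omega$,
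so that in addition $|a|$ increases along every allowed move. Put
\begin{equation}
P=\Delta^M-\varepsilon\sum_{(v,g)}e^{v\cdot x}g(\partial_x),\qquad
Q=\Delta^{N-M}P+\varepsilon z(\partial_x), \label{PQ}
\end{equation}
where $\Delta$ is the Laplacian of $\R^n$. For small $\varepsilon>0$ both
operators are elliptic near $\overline{\mathcal O}$, with positive principal
symbols. Their leading coefficients in $\partial_t$ are $1$.

\textbf{(2)} Consider $U=\sum_{a\in\Omega}u_a(t)e^{a\cdot x}$, with complex
values allowed. Since allowed moves do not leave $\Omega$, the equation $PU=0$
is equivalent to the system
\begin{equation}
(\partial_t^2+|a|^2)^Mu_a=\varepsilon\sum g(a')\,u_{a'},\qquad a\in\Omega,
\label{ode}
\end{equation}
where the sum is over the allowed moves $(v,g)$ leading from a state $a'$ to
$a$. For such $U$,
\begin{equation}
QU=\varepsilon z(a_\ast)\,u_{a_\ast}(t)\,e^{a_\ast\cdot x}. \label{QU}
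\end{equation}

\textbf{(3)} We claim that $u_{a_\ast}$ runs through a space of dimension at
least $2M|\Omega'|$. The equations (\ref{ode}) with $a\in\Omega'$ involve only
states of $\Omega'$. Every solution of this subsystem extends to a solution of
the whole system, by solving the remaining linear equations with arbitrary
initial data. In both cases (a) and (b) there are no cycles in $\Omega'$.

Fix $b\in\Omega'$, an integer $0\leq j<M$, and $\lambda=\pm i|b|$. Put
$u_b=t^je^{\lambda t}$, and put $u_a=0$ for those $a\in\Omega'$ which cannot be
reached from $b$. Consider the space of the functions $\pi(t)e^{\lambda t}$,
where $\pi$ is a polynomial of degree at most $j$. For $a\neq b$ the operator
$(\partial_t^2+|a|^2)^M$ is invertible on this space, and it multiplies the
coefficient of $t^j$ by $(|a|^2-|b|^2)^M$. So we may find the other $u_a$,
$a\in\Omega'$, in this space one after another. The coefficient of
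$t^je^{\lambda t}$ in $u_{a_\ast}$ is then
\[
\sum\ \prod_{k=1}^{l}\frac{\varepsilon\,g_k(a_{k-1})}{(|a_k|^2-|b|^2)^M}.
\]
The sum is over all paths $b=a_0\to a_1\to\dots\to a_l=a_\ast$, and $g_k$ is the
guard of the $k$-th move. In case (a) there is a single term, and it is not
zero. In case (b) all terms are positive. Hence the $2M|\Omega'|$ functions
$u_{a_\ast}$ obtained in this way are exponential polynomials with distinct
exponents or distinct degrees. They are linearly independent on every interval.

\textbf{(4)} Let $R$ be as in the theorem. By Lemma \ref{Ldivision},
$R=AP=BQ$ in $G$. Comparing principal symbols, we see that $\mu\geq N$ and that
$B$ is elliptic of order $2\mu-2N$. For the solutions $U$ of step (2) we have
$BQU=APU=0$. By (\ref{QU}),
\[
B\big(u_{a_\ast}(t)e^{a_\ast\cdot x}\big)=0\qquad\text{in }G .
\]
On a segment $x=\mathrm{const}$ in $G$ this is a linear ordinary differential
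equation of order $2\mu-2N$ for $u_{a_\ast}$. By ellipticity its leading
coefficient has no zeros. So its solutions form a space of dimension
$2\mu-2N$, and step (3) gives $2\mu-2N\geq2M|\Omega'|$.
\end{proof}

\section{Timers\label{Stimers}}

We need systems with guards of low degree and with large $\Omega'$. Note that a
guard can forbid a move on a hypersurface, but it cannot forbid it everywhere
off a hypersurface. So our programs may test that a counter is \emph{different}
from a given value. A test for equality has to be simulated.

A \emph{program} has finitely many labels, integer counters
$w=(w_1,\dots,w_k)$, and finitely many directed edges between labels. Each edge
adds a fixed integer vector to $w$. It may also carry one test
$w_i\notin\Phi$, with $\Phi$ finite, which must hold before the addition. There
are an initial label and a different final label, and no edge leaves the final
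label. A \emph{run} is a sequence of edges which starts at the initial label
with $w=0$ and passes all its tests. It is \emph{complete} if it ends at the
final label. A \emph{configuration} is a pair (label, $w$).

\begin{definition}
A \textbf{timer} is a program in which some edges without tests are marked, and
which has the following properties:
\begin{enumerate}
\item the runs reach only finitely many configurations;

\item there is exactly one complete run, and it ends with $w=0$.
\end{enumerate}
Its \textbf{length} is the number of marked steps in the complete run. It has
\textbf{degree} $q$ if $|\Phi|\leq q$ in all tests. Its \textbf{size} is the
number of labels plus the number of counters.
\end{definition}

To \emph{substitute} an instruction into a timer means to attach to every marked
edge a test and an addition concerning a further counter, and to remove the
marks. A complete passage then executes this instruction as many times as the
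length of the timer.

The next lemma squares the length at the cost of a single counter. This economy
is what gives the exact exponent in the main theorem.

\begin{lemma}
\label{Lsquaring}For all $q,\ell\geq1$ and $k\geq0$ there is a timer of degree
$q$ with $k$ counters, $2^k(\ell+1)$ labels, and length $q^{-1}(q\ell)^{2^k}$.
\end{lemma}

\begin{proof}
For $k=0$ take a chain of $\ell$ marked edges. Let $T$ be a timer of degree $q$
and length $L$. Add one counter $y$, and take two copies $T'$ and $T''$ of $T$
which share the old counters. Start at the initial label of $T'$. From the final
label of $T'$ draw two unmarked edges, to the initial labels of $T'$ and of
$T''$. Both carry the instruction
\[
\text{test }y\neq qL,\quad\text{add }1\text{ to }y .
\]
Keep the marks of $T'$. Into $T''$ substitute the instruction
\[
\text{test }y\notin\{0,\dots,q-1\},\quad\text{subtract }q\text{ from }y .
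\]
The final label is that of $T''$.

Every passage through a copy starts with the old counters equal to zero, and is
a run of $T$. The tests keep $0\leq y\leq qL$. So finitely many configurations
are reached. A complete run passes through $T'$ some number $j\leq qL$ of times,
and enters $T''$ with $y=j$. There it has to subtract $q$ exactly $L$ times,
which is possible only if $j\geq qL$. Hence $j=qL$, the complete run is unique,
and it ends with $y=0$. The new length $L'$ equals $qL^2$, that is,
$qL'=(qL)^2$. The lemma follows by induction on $k$.
\end{proof}

For second order operators every label will cost one variable. We therefore show
how to store the labels in counters.

\begin{lemma}
\label{Lcompression}Let $T$ be a timer of degree $1$ with $k$ counters and $S$
labels. Let $T_0$ be a timer of degree $1$, size $\sigma$ and length
$L_0\geq S$. Then there is a timer of degree $1$ and size at most $k+2+8\sigma$
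which has the same length as $T$.
\end{lemma}

\begin{proof}
\textbf{(1)} We use the counters of $T$, those of $T_0$, and two more counters
$y_0,y_1$. For $i=0,1$ let $E_i$ consist of two copies of $T_0$ in series. Into
the first we substitute ``test $y_i\neq L_0$, add $1$ to $y_i$''. Into the
second we substitute ``test $y_i\neq0$, subtract $1$ from $y_i$''.

Let $E_i$ be entered with $|y_i|<L_0$ and with the counters of $T_0$ equal to
zero. If $y_i>0$, the first copy cannot be passed. If $y_i<0$, the second cannot
be passed. If $y_i=0$, there is exactly one passage, and it restores all
counters. In every case the tests keep $|y_i|\leq L_0$. Thus $E_i$ checks that
$y_i=0$. Let $E_i'$ be another copy of $E_i$.

\textbf{(2)} Number the labels of $T$ by $0,\dots,S-1$, the initial one being
$0$. The labels of the new program are those of $E_0,E_1,E_0',E_1'$. The initial
label is the exit of $E_1$. The exits of $E_0'$ and $E_1'$ are identified, and
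form the final label.

For every edge $\alpha\to\beta$ of $T$ and every $i=0,1$ we draw an edge from
the exit of $E_{1-i}$. It has the test, the addition and the mark of the given
edge, and it also subtracts $\alpha$ from $y_i$. If $\beta$ is not final, it
adds $\beta$ to $y_{1-i}$ and leads to the entrance of $E_i$. If $\beta$ is
final, it leads to the entrance of $E_i'$.

\textbf{(3)} By induction along a run, at the exit of $E_{1-i}$ we have
$y_{1-i}=0$, while $y_i$ and the counters of $T$ form a configuration reached by
a run of $T$. Indeed, after the next edge $|y_i|<S\leq L_0$, and the check which
follows can be passed exactly when $\alpha$ was the current label. A run which
chooses a wrong edge never leaves that check. So finitely many configurations
are reached, and the complete runs correspond bijectively to those of $T$. The
complete run ends with all counters equal to zero, and it has the same number of
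marked steps. We have used eight copies of the labels of $T_0$, which gives the
bound for the size.
\end{proof}

\begin{corollary}
\label{Csize}The least size $\sigma(k)$ of a timer of degree $1$ and length at
least $2^{2^k}$ satisfies $\sigma(k)\leq k+O(\log(k+2))$.
\end{corollary}

\begin{proof}
Lemma \ref{Lsquaring} with $q=1$, $\ell=2$ gives a timer of length $2^{2^k}$
with $k$ counters and $3\cdot2^k$ labels. So $\sigma(k)\leq k+3\cdot2^k$. For
$j=\lceil\log_2(k+2)\rceil$ we have $2^{2^j}\geq3\cdot2^k$, and Lemma
\ref{Lcompression} gives
\[
\sigma(k)\leq k+2+8\sigma(j).
\]
Inserting $\sigma(j)\leq j+3\cdot2^j$, we obtain $\sigma(k)=O(k+2)$ for all $k$.
Hence $\sigma(j)=O(j+2)$, and inserting this instead proves the corollary.
\end{proof}

\section{The Harmonic Dimension of a sum\label{Smain}}

\begin{theorem}
\label{Tmain}Let $1\leq M\leq N$.

1. In the plane, $h_2(M,N)=M+N+2MN$.

2. In three dimensions, $4M^2N^2\leq h_3(M,N)\leq64M^2N^2$.

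3. For every $n\geq2$,
\[
(2^{-n}M)^{2^{n-1}}\leq h_n(M,N)\leq(4MN+2M+2N)^{2^{n-2}} .
\]
In particular, for fixed $n$ the exact order of $h_n(M,M)$ is $M^{2^{n-1}}$.

4. There is an absolute constant $C$ such that for every $n\geq2$,
\[
h_n(M,N)\geq2^{2^{\,n-C\log n}} .
\]
In particular, $\log_2\log_2h_n(1,1)=n+O(\log n)$.
\end{theorem}

\begin{proof}
Let $X_M$, $X_N$ be First Kind spaces, with operators $P$, $Q$ as in (F1). By
Theorem \ref{Tupper}, every non-empty open subset of $D$ contains a ball $G$
such that $P$, $Q$ are elliptic near $\overline G$ and have there an elliptic
common multiple $R$ of order $2\overline h$. By interior regularity, the
restrictions of $X_M$ and $X_N$ to $G$ lie in $X(R)$. So (F2) gives
$h_n(M,N)\leq\overline h$, which contains all the upper bounds.

For the lower bounds, apply Theorem \ref{Trealization} and take a ball $D$ with
$\overline D\subset\mathcal O$. The space $X(P)+X(Q)$ contains the restriction
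of $Y$. If on some ball it lies in a First Kind space of Harmonic Dimension
$\mu$, then by (F1) an elliptic operator of order $2\mu$ annihilates $Y$ on a
smaller ball. Hence
\begin{equation}
h_n(M,N)\geq N+M|\Omega'| \label{lower}
\end{equation}
for every coherent system in $\R^{n-1}$ with guards of degree at most $2M$ and
$\deg z\leq2N$. The system with one state and no moves gives
$h_n(M,N)\geq M+N\geq2$. It remains to choose better systems.

1. Take $\Omega=\{1,\dots,2N+1\}$ and $a_\ast=2N+1$. Take the single move $v=1$
with guard $2N+1-a$, and $z(a)=(a-1)\cdots(a-2N)$. Condition (a) holds and
$|\Omega'|=2N+1$. So (\ref{lower}) gives $h_2(M,N)\geq N+M(2N+1)$.

2. Take
\[
\Omega=\{(j,y)\in\mathbb Z^2:0\leq j\leq2N,\ 0\leq y\leq2Mj\},\qquad
a_\ast=(0,0),
\]
and $z=(j-1)\cdots(j-2N)$. There are two moves: $(0,1)$ with guard $2Mj-y$, and
$(-1,-2M)$ with guard $y(y-1)\cdots(y-2M+1)$. When allowed, they preserve
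$\Omega$. Condition (b) holds with $\omega=(-2M-1,1)$. From every state the
first move leads to the line $y=2Mj$, and the second then leads to $a_\ast$. So
$|\Omega'|=|\Omega|=(2N+1)(2MN+1)>4MN^2$, and (\ref{lower}) gives the claim.

3. We may assume that $q:=\lfloor2^{1-n}M\rfloor\geq1$, since otherwise the
lower bound is less than $1$. Then $q\geq2^{-n}M$. Lemma \ref{Lsquaring} with
$\ell=q$ and $k=n-2$ gives a timer of degree $q$ with $S=2^{n-2}(q+1)$ labels and
length $L=q^{2^{n-1}-1}$. Number its labels by $0,\dots,S-1$, and regard a
configuration as a point $(\lambda,w)\in\R^{n-1}$. Let $\Omega$ be the set of
the configurations reached by runs, and let $a_\ast$ be the end of the complete
run. Put
\[
\pi_\alpha(\lambda)=\prod_{0\leq j<S,\ j\neq\alpha}(\lambda-j).
\]
An edge $\alpha\to\beta$ which adds $v$ and tests $w_i\notin\Phi$ becomes the
move $(\beta-\alpha,v)$ with guard
\[
\pi_\alpha(\lambda)\prod_{f\in\Phi}(w_i-f).
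\]
The product is empty if there is no test. On $\Omega$ this move is allowed
exactly when the edge can be used. Let $z=\pi_\alpha(\lambda)$ for the final
label $\alpha$; the only state with this label is $a_\ast$. All the degrees are
at most $S-1+q\leq2^nq-1<2M$.

Every state is reached from the initial one, and the complete run is unique.
Hence condition (a) holds, and the complete run does not repeat a configuration.
So $|\Omega'|>L$, and (\ref{lower}) gives $h_n(M,N)\geq ML\geq q^{2^{n-1}}$.

4. Take a timer of degree $1$ and size at most $n-1$. This time we represent the
label $\alpha$ by a unit vector $e_\alpha$, with one coordinate $\lambda_\alpha$
for every label. Unused coordinates of $\R^{n-1}$ are set to zero. An edge
$\alpha\to\beta$ which adds $v$ becomes the move $(e_\beta-e_\alpha,v)$. Its
guard is $\lambda_\alpha(w_i-f)$ if the edge tests $w_i\neq f$, and
$\lambda_\alpha$ if it has no test. Let $z$ be the coordinate of the final
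label. All the degrees are at most $2$. As in item 3, condition (a) holds and
$|\Omega'|$ exceeds the length of the timer. For large $n$, Corollary
\ref{Csize} allows length at least $2^{2^k}$ with $k\geq n-C\log n$. The
remaining $n$ are covered by $h_n(M,N)\geq2$, after increasing $C$. Finally,
$h_n(1,1)\leq8^{2^{n-2}}$ by item 3.
\end{proof}

\begin{remark}
In the proof of item 3 the guards and $z$ have degrees less than $2M$. So the
principal parts of the operators (\ref{PQ}) are exactly $\Delta^M$ and
$\Delta^N$, and the whole effect is caused by terms of lower order.
\end{remark}

We now show that the localization in Definition \ref{Dh} cannot be dropped.

\begin{proposition}
\label{Pglobal}In every bounded domain $D\subset\R^n$ there are two First Kind
spaces of Harmonic Dimension $1$ whose sum lies in no First Kind space.
\end{proposition}

\begin{proof}
Choose a closed nowhere dense set $E\subset\R$ such that
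$\{(x,t)\in D:t\in E\}$ has positive measure. Let $\varphi\in C^\infty(\R)$ have
zero set $E$, with all derivatives vanishing on $E$. Assume that
$X(\Delta)+X(\Delta+\varphi(t))$ lies in a First Kind space. By (F1), an
elliptic operator $R$ annihilates this sum near some point $(x^0,t^0)$ with
$t^0\in E$. Let $y$ solve
\[
y''+\varphi y=0,\qquad y(t^0)=1,\quad y'(t^0)=0 .
\]
The function $y(t)-1$ belongs to the sum, and all its derivatives vanish at
$t^0$. On the line $x=x^0$ the equation $R(y-1)=0$ is a regular ordinary
differential equation. So $y=1$ near $t^0$. Then $\varphi=0$ near $t^0$, which
is impossible.
\end{proof}

\section{Harmonic Widths of a sum of two ellipsoids\label{Swidths}}

For one ellipsoid with constant coefficients, the widths become finite at half
the order of the operator \cite{kounchev}. The next theorem shows how much later
this may happen for a sum of two ellipsoids with analytic coefficients. No
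localization is involved here.

\begin{theorem}
\label{Twidths}Let $D\subset\R^n$, $n\geq2$, be a bounded domain with $C^\infty$
boundary, and let $1\leq M\leq N$. Let $\underline h$ be any of the lower bounds
for $h_n(M,N)$ in Theorem \ref{Tmain}, and let $\overline h$ be given by
(\ref{hbar}). There are elliptic operators $P$ and $Q$ of orders $2M$ and $2N$,
with analytic coefficients near $\overline D$, such that:

1. $\hd_{M,0}(K_P^\ast)<\infty$ and $\hd_{N,0}(K_Q^\ast)<\infty$;

2. $\hd_{\mu,0}(K_P^\ast+K_Q^\ast)<\infty$ for all $\mu\geq\overline h$;

3. $\hd_{\mu,\nu}(K_P^\ast+K_Q^\ast)=\infty$ for all $\mu<\underline h$ and all
$\nu\geq0$.

\noindent In particular, for $n=2$ there is such a pair for which the widths of
the sum are finite exactly when $\mu\geq M+N+2MN$.
\end{theorem}

\begin{proof}
Take the operators (\ref{PQ}) of the system which gives the bound
$\underline h$. By Theorem \ref{Tupper} they have an elliptic common multiple
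$R$ of order $2\overline h$ in some ball $G\subset\mathcal O$. By the
inequalities of G\aa rding and Poincar\'e, we may shrink $G$ so that $(-1)^MP$
and $(-1)^NQ$ are coercive on $H_0^M(G)$ and $H_0^N(G)$. The assertions are
invariant under translations and dilations, so we may assume that
$\overline D\subset G$.

1. Let $f\in C^\infty(\overline D)$, and let $w$ solve $Pw=Pf$ in $D$ with zero
Dirichlet data. Then $w\in C^\infty(\overline D)$ (cf. \cite{lm}, chapter 2), and
$\|w\|_{L_2}\leq C_P\|Pf\|_{L_2}$ by coercivity. The function $f-w$ belongs to
$X(P)\cap C^\infty(\overline D)$. Since $C^\infty(\overline D)$ is dense in
$H^{2M}(D)$, we obtain
\[
\dist\big(X(P)\cap C^\infty(\overline D),K_P^\ast\big)\leq C_P .
\]
The same argument gives a constant $C_Q$ for $Q$.

2. The space $X(\Delta^{\mu-\overline h}R)$ contains
$X(P)\cap C^\infty(\overline D)$ and $X(Q)\cap C^\infty(\overline D)$. So its
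distance to $K_P^\ast+K_Q^\ast$ is at most $C_P+C_Q$.

3. Assume that $\dist(X_\mu+F_\nu,K_P^\ast+K_Q^\ast)<\infty$. The set
$K_P^\ast+K_Q^\ast$ contains the restriction to $D$ of the linear space $Y$ of
Theorem \ref{Trealization}. By homogeneity, this restriction lies in the closure
of $X_\mu+F_\nu$ in $L_2(D)$, which is $\overline{X_\mu}+F_\nu$. By (F1), in some
ball an elliptic operator $R'$ of order $2\mu$ annihilates $X_\mu$. It also
annihilates $\overline{X_\mu}$ in the sense of distributions. Hence
$R'Y\subset R'F_\nu$ is finite-dimensional, and Theorem \ref{Trealization} gives
$\mu\geq\underline h$.
\end{proof}

\section{Appendix, Proof of Lemma \ref{Lnumerical}}

\begin{proof}
\textbf{(1)} The right-hand side of (\ref{complementary}) equals
$\sum_{b=0}^{m-1}\phi_{n-1}(d-b)$. The left-hand side is a sum of terms
$\phi_a(d-b)$, which we denote by $(a,b)$. They form two lists, with
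$b=r,r+1,\dots$ in the first and $b=0,1,\dots$ in the second. Along each list
$a$ does not increase. Comparing leading coefficients, we see that all
$a\leq n-1$, and that exactly $m$ terms have $a=n-1$. Put
\[
\tau_j=r+\#\{\text{terms with }a\geq j\},\qquad\tau=mr+m+r\geq8 .
\]
Then $\tau_{n-1}=m+r$ and $\tau_0=r+s+s'$. We prove by descending induction that
\begin{equation}
\tau_j\leq\tau^{2^{n-2-j}},\qquad0\leq j\leq n-2 . \label{induction}
\end{equation}

The backward difference in $d$ takes $\phi_a$ to $\phi_{a-1}$, and $\phi_0$ to
$0$. Also $\phi_l(-1-b)=(-1)^l\binom bl$. Taking $j$ differences in
(\ref{complementary}) and putting $d=-1$, we obtain
\begin{equation}
\tau_j-\tau_{j+1}=\sum_{(a,b):\,a>j}(-1)^{a-j-1}\binom{b}{a-j}
+(-1)^{n-1-j}\sum_{b=0}^{m-1}\binom{b}{n-1-j}. \label{recursion}
\end{equation}

\textbf{(2)} Let $j=n-2$, and let $e$ of the $m$ terms with $a=n-1$ belong to
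the first list. Then (\ref{recursion}) reads
\[
\tau_{n-2}-\tau_{n-1}=er+\binom e2+\binom{m-e}{2}-\binom m2=er-e(m-e)\leq mr .
\]
So $\tau_{n-2}\leq\tau$.

\textbf{(3)} Let $j\leq n-3$, assume (\ref{induction}) for the larger indices,
and put $W=\tau^{2^{n-2-j}}\geq64$. First, $\tau_{j+1}\leq W^{1/2}\leq W/8$.

Next consider the terms with $a=n-1$ together with the last sum in
(\ref{recursion}), and put $l=n-1-j\geq2$. These two groups have opposite signs.
Each consists of $m$ numbers $\binom bl$ with $b<m+r$. So together they
contribute at most $m(m+r)^l/2$. Since $r\geq m$, we have
$\tau\geq(m+r)(1+m/2)$, and also $(1+m/2)^2\geq2m$. Therefore
\[
m(m+r)^l/2\leq\tau^l/4\leq W/4,
\]
where we have used $l\leq2^{l-1}$.

Finally consider the terms with $a=j+l\leq n-2$, $l\geq1$. Their contribution to
(\ref{recursion}) can be positive only for odd $l$. Within each list their
values of $b$ are distinct. They lie in $[0,\beta)$ for the first list and in
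$[0,\beta')$ for the second, where $\beta+\beta'=\tau_a$. So they contribute at
most
\[
\binom{\beta}{l+1}+\binom{\beta'}{l+1}\leq\frac{\tau_a^{\,l+1}}{(l+1)!}
\leq\frac{W}{(l+1)!},
\]
because $\tau_a\leq W^{2^{-l}}$ and $l+1\leq2^l$. Altogether,
\[
\tau_j\leq W\Big(\frac18+\frac14+\frac1{2!}+\frac1{4!}+\frac1{6!}+\cdots\Big)<W .
\]
This proves (\ref{induction}), and the case $j=0$ is the lemma.
\end{proof}

\section{Conclusion and open problems}

The hierarchy of \cite{kounchev} is closed under sums only locally, on a dense
open set. There the rule $M+N$ of the usual dimension has to be replaced by
$M+N+2MN$ in the plane, and by a quantity of order $M^{2^{n-1}}$ in $\R^n$ when
$M=N$. The following questions remain open.

\begin{enumerate}
\item For $n\geq4$ our two bounds have the same order when $M$ and $N$ are
comparable, but not when $N$ is much larger than $M$. Is the order of
$h_n(M,N)$ always $(MN)^{2^{n-2}}$, as it is for $n=2$ and $n=3$?

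\item Can the term $O(\log n)$ in item 4 of Theorem \ref{Tmain} be replaced by
$O(1)$?

\item In \cite{kounchev2} the hierarchy is restricted to products of second
order operators. Theorem \ref{Trealization} applies in particular when $R$ is
such a product. However, the operator $R$ of Theorem \ref{Tupper} is not
constructed as a product of second order factors, and we do not know whether the
restricted hierarchy is locally closed under sums.

\item Our examples are very special. What Harmonic Dimension is needed for the
sum of the solution spaces of two generic elliptic operators?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{almagor}S. Almagor, N. Cohen, G. A. P\'erez, M. Shirmohammadi,
J. Worrell, Coverability in 1-VASS with disequality tests, Proc. CONCUR 2020.

\bibitem{al}M. Aschenbrenner, A. Leykin, Degree bounds for Gr\"obner bases in
algebras of solvable type, J. Pure Appl. Algebra 213 (2009), 1578--1605.

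\bibitem{bcls}A. Bostan, F. Chyzak, Z. Li, B. Salvy, Fast computation of common
left multiples of linear ordinary differential operators, Proc. ISSAC 2012;
arXiv:1205.0879.

\bibitem{bh}W. Bruns, J. Herzog, \emph{Cohen--Macaulay Rings}, revised edition,
Cambridge University Press, 1998.

\bibitem{dube}T. W. Dub\'e, The structure of polynomial ideals and Gr\"obner
bases, SIAM J. Comput. 19 (1990), 750--773.

\bibitem{gaillard}L. Gaillard, Degree bounds for linear differential equations
and recurrences, arXiv:2601.08522.

\bibitem{ganzha}E. I. Ganzha, Intertwining Laplace transformations of linear
partial differential equations, arXiv:1306.1113.

\bibitem{gotzmann}G. Gotzmann, Eine Bedingung f\"ur die Flachheit und das
Hilbertpolynom eines graduierten Ringes, Math. Z. 158 (1978), 61--70.

\bibitem{grigoriev}D. Grigoriev, Weak B\'ezout inequality for D-modules,
J. Complexity 21 (2005), 532--542; arXiv:cs/0311053.

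\bibitem{kolmogorov}A. Kolmogoroff, \"Uber die beste Ann\"aherung von Funktionen
einer gegebenen Funktionenklasse, Ann. of Math. 37 (1936), 107--110.

\bibitem{klmp}M. Kondratieva, A. Levin, A. Mikhalev, E. Pankratiev,
\emph{Differential and Difference Dimension Polynomials}, Kluwer, 1999.

\bibitem{kounchev0}O. Kounchev, Infinite-dimensional generalization of
Kolmogorov widths, arXiv:1103.1906.

\bibitem{kounchev}O. Kounchev, On a hierarchy of infinite-dimensional spaces and
related Kolmogorov-Gelfand widths, arXiv:1104.0791.

\bibitem{kounchev2}O. Kounchev, Multidimensional Chebyshev spaces, hierarchy of
infinite-dimensional spaces and Kolmogorov-Gelfand widths, arXiv:1105.0786.

\bibitem{lax}P. D. Lax, A stability theorem for solutions of abstract
differential equations, and its application to the study of the local behavior
of solutions of elliptic equations, Comm. Pure Appl. Math. 9 (1956), 747--766.

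\bibitem{lm}J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value
Problems and Applications}, Vol. I, Springer, 1972.

\bibitem{lipton}R. J. Lipton, The reachability problem requires exponential
space, Research Report 62, Yale University, 1976.

\bibitem{malgrange}B. Malgrange, Existence et approximation des solutions des
\'equations aux d\'eriv\'ees partielles et des \'equations de convolution, Ann.
Inst. Fourier 6 (1956), 271--355.

\bibitem{mm}E. W. Mayr, A. R. Meyer, The complexity of the word problems for
commutative semigroups and polynomial ideals, Adv. Math. 46 (1982), 305--329.

\bibitem{mr}E. W. Mayr, S. Ritscher, Dimension-dependent bounds for Gr\"obner
bases of polynomial ideals, J. Symbolic Comput. 49 (2013), 78--94.

\bibitem{narasimhan}R. Narasimhan, \emph{Analysis on Real and Complex
Manifolds}, North-Holland, 1968.

\end{thebibliography}

\end{document}
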